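# A Short Proof of Asymptotic Normality for Locally Weighted Least Absolute Deviation Derivative Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yu, Lin and Tong (2019) estimated the derivative of a regression function by locally weighted least absolute deviation (LowLAD) regression, and used empirical process theory to obtain the asymptotic bias, variance and normality of their estimator. In this paper, we give an elementary proof of their main theorem under their assumptions: an interior point of an equidistant design of size $n$, a five times continuously differentiable regression function, iid errors with a bounded continuous density, and any window size $k$ with $k\to\infty$ and $k/n\to0$. The proof tests one inequality for the sign function at finitely many fixed points. It needs no preliminary consistency result, no quadratic expansion of the loss and no uniform convergence of random functions, so it also dispenses with the convexity lemma. Beyond calculus, it uses only Chebyshev's inequality, the contraction principle and the central limit theorem. The same argument proves their theorem for the estimator with random difference.

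**Keywords:** asymptotic normality, convexity lemma, differenced method, LowLAD, robust nonparametric derivative estimation

## 1. Introduction

Derivatives of a regression function describe growth rates, velocities and turning points, and they often have to be estimated from data with outliers. The differenced estimators of De Brabanter et al. (2013) and Wang and Lin (2015) are linear in the data and hence sensitive to heavy tails. Wang et al. (2019) replaced least squares by least absolute deviation (LAD), which led to the LowLAD estimator and to a version with random difference (RLowLAD). Their main result, Theorem 1, gives the limiting distribution of LowLAD with no condition on the moments or the median of the errors. Their Theorem 2 treats RLowLAD.

Three approaches to results of this kind are in common use: empirical processes, convexity, and monotone estimating functions. The first is the one taken by Wang et al. (2019), who rely on Pakes and Pollard (1989) and Ghosal et al. (2000). The second, developed by Pollard (1991), Niemiro (1992), Hjort and Pollard (1993) and Knight (1998), is the simplest that we know in the literature. It expands the objective function to second order and then makes the expansion uniform by the convexity lemma; see Brunel (2025) and Chiang et al. (2026) for recent uses. The third linearizes the score uniformly on bounded sets (Jurečková, 1971; Brown, 1985; Ritov, 1987). Each approach first approximates a random function uniformly and then locates the estimator.

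In this paper, we locate the estimator without a uniform approximation. The LAD score never points toward a minimizer. This fact, used at finitely many fixed points, determines the minimizer to the required accuracy. At a fixed point, all that has to be computed is the mean and variance of a sum of signs.

Section 2 explains the idea and states the two theorems. Section 3 compares the proof with existing ones and credits its ingredients, and Section 4 concludes. Complete proofs are in the Appendices, and none of them uses a result of Wang et al. (2019).

As for notation, $\|\cdot\|$ is the Euclidean norm, $\operatorname{sign}(0)=0$, and $C$ is a constant that does not depend on $n$. The variance of a random vector $X$ means $\mathrm E\|X-\mathrm EX\|^2$.

## 2. First-Order Derivative Estimation

### 2.1. Motivation

Let $\hat\theta$ minimize $\sum_j|z_j^\top\theta-y_j|$, and let the score $S(\theta)$ be a positive multiple of $\sum_jz_j\operatorname{sign}(z_j^\top\theta-y_j)$. For all real $x$ and $y$ we have $\operatorname{sign}(x)(y-x)\le|y|-|x|$. Taking $x=z_j^\top\theta-y_j$ and $y=z_j^\top\hat\theta-y_j$, and summing over $j$, gives

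$$S(\theta)^\top(\hat\theta-\theta)\le0\quad\text{for every }\theta. \tag{1}$$

This is the only property of $\hat\theta$ that we use.

Suppose that, after rescaling, the score at a fixed point $u$ is close to $u-W$ for a random vector $W$. If the minimizer were far from $W$, then at a point between the two the score would point toward the minimizer, contrary to (1). The contradiction survives a small displacement of that point, so the point can be taken from a fixed finite grid. Proposition 3 in Appendix A makes this precise.

### 2.2. The LowLAD Estimator

Consider the model

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad1\le i\le n.$$

Fix a window size $k$ and an interior index $k<i\le n-k$, both of which may depend on $n$, and put $d_j=j/n$. The LowLAD estimator of $m^{(1)}(x_i)$ is the first coordinate $\hat\beta_{i1}$ of a minimizer over $(b_1,b_3)\in\mathbb R^2$ of

$$\sum_{j=1}^k\left|\frac{Y_{i+j}-Y_{i-j}}2-b_1d_j-b_3d_j^3\right|. \tag{2}$$

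If there are several minimizers, any measurable choice is allowed.

**Theorem 1** (Wang et al., 2019, Theorem 1) *Let $m$ be five times continuously differentiable on $[0,1]$, and let the $\epsilon_i$ be iid with a bounded continuous density $f$. Put $g(0)=2\int f^2$. If $k\to\infty$ and $k/n\to0$, then*

$$\frac{\hat\beta_{i1}-m^{(1)}(x_i)-B_n}{\sigma_n}\xrightarrow{d}N(0,1),$$

*where the asymptotic bias $B_n$ is nonrandom and*

$$B_n=-\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}+o\!\left(\frac{k^4}{n^4}\right),\qquad\sigma_n^2=\frac{75}{16g(0)^2}\frac{n^2}{k^3}.$$

*If $m^{(5)}(x_i)\ne0$, the asymptotic mean square error (AMSE), that is, the squared leading bias plus $\sigma_n^2$, is minimized at*

$$k_{\rm opt}=\left(\frac{893025}{2g(0)^2m^{(5)}(x_i)^2}\right)^{1/11}n^{10/11}\approx3.26\left(\frac1{g(0)^2m^{(5)}(x_i)^2}\right)^{1/11}n^{10/11},$$

*and its minimum is approximately $0.19\,\{m^{(5)}(x_i)^6/g(0)^{16}\}^{1/11}n^{-8/11}$.*

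As in the original proof, bias and variance refer to the approximating normal distribution. They cannot in general refer to moments, since under these assumptions $\hat\beta_{i1}$ need not be integrable (see Appendix C).

Our $B_n$ is the exact error of the population version of the estimator, obtained by setting the expected score to zero. With this centering, the proof covers every admissible $k$, including those for which the bias dominates $\sigma_n$. When $k=O(n^{10/11})$, the remainder $o(k^4/n^4)$ is $o(\sigma_n)$, and $B_n$ may be replaced by its leading term.

### 2.3. LowLAD with Random Difference

Let $j$ and $l$ range over $\{\pm1,\dots,\pm k\}$. The RLowLAD estimator $\hat\beta_{i1}^{\rm R}$ is the first coordinate of a measurable minimizer over $b\in\mathbb R^4$ of

$$\sum_{l<j}\left|Y_{i+j}-Y_{i+l}-\sum_{\nu=1}^4b_\nu(d_j^\nu-d_l^\nu)\right|. \tag{3}$$

**Theorem 2** (Wang et al., 2019, Theorem 2) *Under the assumptions of Theorem 1, $\{\hat\beta_{i1}^{\rm R}-m^{(1)}(x_i)-B_n^{\rm R}\}/\sigma_n^{\rm R}\xrightarrow{d}N(0,1)$, where $B_n^{\rm R}$ is nonrandom and*

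$$B_n^{\rm R}=-\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}+o\!\left(\frac{k^4}{n^4}\right),\qquad(\sigma_n^{\rm R})^2=\frac{75}{24g(0)^2}\frac{n^2}{k^3}.$$

## 3. Comparison with Existing Proofs

### 3.1. Empirical Process and Convexity Proofs

Wang et al. (2019) first prove consistency from a uniform law of large numbers. They then establish stochastic equicontinuity of the score and expand the approximate first-order conditions. Both stages use Euclidean classes of functions, and their Theorem 2 also uses maximal inequalities for U-processes.

The convexity method is the stronger competitor, although we have not seen it written out for these two estimators. In the form given by Hjort and Pollard (1993), it has three parts: a quadratic expansion of the objective function at a fixed point, a lemma passing from pointwise to uniform convergence, and a lemma on the nearness of minimizers. The middle part requires either Theorem 10.8 of Rockafellar (1970) with a diagonal subsequence argument, or the separate proof in Section 6 of Pollard (1991).

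Our proof omits the middle part. Proposition 3 is about as long as the nearness lemma alone, and it replaces both lemmas. The quadratic expansion is replaced by the observation that $\operatorname{sign}(a-\zeta)=-\operatorname{sign}(\zeta)$ whenever $|\zeta|>|a|$. Table 1 summarizes the differences. All three proofs also need a bias calculation and the central limit theorem.

| | Wang et al. (2019) | Convexity method | This paper |
|---|---|---|---|
| Separate consistency proof | yes | no | no |
| Quadratic expansion of the loss | yes | yes | no |
| Uniform control of a random function | Euclidean classes | convexity lemma | none |
| Locating the estimator | first-order conditions | nearness lemma | Proposition 3 |

Table 1: Ingredients of three proofs of Theorem 1.

### 3.2. Relationship with Earlier Ideas

We do not claim the conclusion of Proposition 3 as new. It is a score version of the Basic Corollary of Hjort and Pollard (1993), and it belongs to the theory of monotone estimating functions cited in Section 1; see also Cui (2026, Section 13.3.1). Our contribution is its direct proof and the resulting short derivation of the two theorems.

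Testing a monotonicity inequality a short step away from a candidate solution is the device of Minty (1962), and Hjort and Pollard (1993, Lemma 2) take a similar step with function values. Pollard (1991) uses a finite grid to prove the convexity lemma. Centering a local quantile estimator at its population version appears in Guerre and Sabbah (2012), and Legendre coordinates are standard in local polynomial fitting. Finally, (3) is a local form of the Wilcoxon dispersion of Jaeckel (1972), as in Wang, Kai and Li (2009), and the projection used in Appendix B is that of Hoeffding (1948) and Hájek (1968).

## 4. Conclusion and Extensions

In this paper, we have reproved the limit theorems for LowLAD and RLowLAD under their original assumptions. The argument has three features.

(1) The random part consists of inequality (1), one variance bound at a fixed point, and the central limit theorem.

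(2) The bias is found deterministically, so its size relative to the standard deviation never enters.

(3) The two estimators share one proof. Overlapping differences add only a count of dependent pairs and a projection.

Proposition 3 does not refer to the absolute loss or to independence. It is therefore available for any convex criterion whose subgradient can be linearized at fixed points.

## Appendix A. Proof of Theorem 1

**Proposition 3** *Let $\hat u_n$, $W_n$ and $\Psi_n(u)$, $u\in\mathbb R^q$, be random vectors in $\mathbb R^q$, with $W_n=O_p(1)$. Suppose that, for each fixed $u$,*

$$\Psi_n(u)^\top(\hat u_n-u)\le0\qquad\text{and}\qquad\Psi_n(u)=u-W_n+o_p(1).$$

*Then $\hat u_n=W_n+o_p(1)$.*

**Proof of Proposition 3** Fix $M,\delta>0$ and a finite set $\mathcal U$ that comes within $\delta$ of every point of the ball $\|u\|\le M+3\delta$. Consider the event

$$\|W_n\|\le M,\qquad\|\Psi_n(u)-u+W_n\|\le\delta\ \text{ for all }u\in\mathcal U.$$

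We claim that $\|\hat u_n-W_n\|\le8\delta$ on this event. Otherwise $\hat u_n=W_n+(3\delta+\lambda)e$ with $\|e\|=1$ and $\lambda>5\delta$. Choose $u\in\mathcal U$ within $\delta$ of $W_n+3\delta e$. Then $\Psi_n(u)$ is within $2\delta$ of $3\delta e$, so $\Psi_n(u)^\top e\ge\delta$ and $\|\Psi_n(u)\|\le5\delta$. Also, $\hat u_n-u$ is within $\delta$ of $\lambda e$. Hence

$$\Psi_n(u)^\top(\hat u_n-u)\ge\lambda\delta-5\delta^2>0,$$

a contradiction. Since $\mathcal U$ is finite, the claim gives

$$\limsup_nP(\|\hat u_n-W_n\|>8\delta)\le\limsup_nP(\|W_n\|>M).$$

Let $M\to\infty$. ■

**Proof of Theorem 1** Put $h=k/n$, $t_j=j/k$ and $c=m^{(5)}(x_i)/120$, which is bounded in $n$. The variables $\zeta_j=(\epsilon_{i+j}-\epsilon_{i-j})/2$, $1\le j\le k$, are iid and symmetric, with density $g(x)=2\int f(2x+y)f(y)\,dy$. This density is continuous by dominated convergence, and $g(0)=2\int f^2>0$. Thus

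$$\phi(a)=\mathrm E\operatorname{sign}(a-\zeta_1)=2\int_0^ag(x)\,dx.$$

*Step 1: coordinates.* Since $m^{(5)}$ is uniformly continuous, Taylor's theorem gives, uniformly in $j$,

$$\frac{Y_{i+j}-Y_{i-j}}2=m^{(1)}(x_i)d_j+\frac{m^{(3)}(x_i)}6d_j^3+r_j+\zeta_j,\qquad r_j=h^5\{ct_j^5+o(1)\},$$

with $r_j$ nonrandom. Let $p=(p_1,p_3)^\top$, where $p_1(t)=\sqrt3\,t$ and $p_3(t)=\sqrt7(5t^3-3t)/2$ are orthonormal on $[0,1]$. Put $z_j=p(t_j)$ and $v=\int_0^1t^5p(t)\,dt$. The $z_j$ are bounded, and convergence of Riemann sums gives

$$\frac1k\sum_jz_jz_j^\top\to I,\qquad\frac1k\sum_jz_jr_j=h^5\{cv+o(1)\}. \tag{4}$$

From $p'(0)=(\sqrt3,-3\sqrt7/2)^\top$ and $v=(\sqrt3/7,\,4\sqrt7/63)^\top$, we get

$$\|p'(0)\|^2=\frac{75}4,\qquad p'(0)^\top v=-\frac5{21}. \tag{5}$$

Reparametrize the fitted cubic by

$$b_1d+b_3d^3=m^{(1)}(x_i)d+\frac{m^{(3)}(x_i)}6d^3+\theta^\top p(d/h).$$

Then (2) becomes $\sum_j|z_j^\top\theta-r_j-\zeta_j|$. Comparing the coefficients of $d$, the corresponding minimizer $\hat\theta$ satisfies

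$$\hat\beta_{i1}-m^{(1)}(x_i)=p'(0)^\top\hat\theta/h. \tag{6}$$

Inequality (1) holds with

$$S(\theta)=\frac1{2g(0)k}\sum_jz_j\operatorname{sign}(z_j^\top\theta-r_j-\zeta_j).$$

*Step 2: the center.* The expected score $s=\mathrm ES$ and its Jacobian are

$$s(\theta)=\frac1{2g(0)k}\sum_jz_j\,\phi(z_j^\top\theta-r_j),\qquad Ds(\theta)=\frac1k\sum_jz_jz_j^\top\frac{g(z_j^\top\theta-r_j)}{g(0)}.$$

By (4) and the continuity of $g$ at zero,

$$s(0)=-h^5\{cv+o(1)\},\qquad\sup_{\|\theta\|\le\delta_n}\|Ds(\theta)-I\|\to0\ \text{ whenever }\delta_n\to0. \tag{7}$$

On the ball $\|\theta\|\le h$, the map $\theta\mapsto\theta-s(\theta)$ therefore has Lipschitz constant $o(1)$, and it moves the origin by $O(h^5)$. For large $n$ it is a contraction of this ball into itself. Its fixed point $\theta^*$ is nonrandom and satisfies $\theta^*=-s(0)+o(\|\theta^*\|)$. Hence

$$s(\theta^*)=0,\qquad\theta^*=h^5\{cv+o(1)\}. \tag{8}$$

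*Step 3: the score at a fixed point.* Define

$$\hat u_n=\sqrt k(\hat\theta-\theta^*),\qquad\Psi_n(u)=\sqrt k\,S(\theta^*+u/\sqrt k),\qquad W_n=\frac1{2g(0)\sqrt k}\sum_jz_j\operatorname{sign}(\zeta_j).$$

By (1), $\Psi_n(u)^\top(\hat u_n-u)\le0$. Fix $u$ and put $a_j=z_j^\top(\theta^*+u/\sqrt k)-r_j$, so that $\alpha_n=\max_j|a_j|\to0$. Then

$$\Psi_n(u)+W_n=\frac1{2g(0)\sqrt k}\sum_jz_j\{\operatorname{sign}(a_j-\zeta_j)+\operatorname{sign}(\zeta_j)\}.$$

Since $\mathrm EW_n=0$ and $s(\theta^*)=0$, the mean of this vector is $\sqrt k\{s(\theta^*+u/\sqrt k)-s(\theta^*)\}$, which tends to $u$ by (7). The summands are independent, and the $j$th vanishes unless $|\zeta_j|\le\alpha_n$. So the variance is at most $CP(|\zeta_1|\le\alpha_n)\to0$. By Chebyshev's inequality, $\Psi_n(u)=u-W_n+o_p(1)$.

*Step 4: the limit.* The summands of $W_n$ are independent, centered and bounded by $C/\sqrt k$. By (4) and the Lindeberg central limit theorem, $W_n\xrightarrow{d}N(0,I/\{4g(0)^2\})$. Proposition 3 now gives $\hat u_n=W_n+o_p(1)$.

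Set $B_n=p'(0)^\top\theta^*/h$. By (5), (6) and (8),

$$B_n=-\frac5{21}ch^4+o(h^4)=-\frac{m^{(5)}(x_i)}{504}h^4+o(h^4)$$

and

$$h\sqrt k\,\{\hat\beta_{i1}-m^{(1)}(x_i)-B_n\}=p'(0)^\top\hat u_n\xrightarrow{d}N\!\left(0,\frac{75}{16g(0)^2}\right).$$

As $h^2k=k^3/n^2$, this is the stated limit.

Finally,

$$\mathrm{AMSE}(k)=\frac{m^{(5)}(x_i)^2}{504^2}\frac{k^8}{n^8}+\frac{75}{16g(0)^2}\frac{n^2}{k^3}$$

is convex in $k>0$. Its derivative vanishes when the first term is $3/8$ of the second, which gives $k_{\rm opt}$. The minimum is $11/8$ times the second term at $k_{\rm opt}$, and its numerical constant is $(825/128)(893025/2)^{-3/11}\approx0.19$. ■

## Appendix B. Proof of Theorem 2

We keep $h$, $t_j$, $c$, $g$ and $\phi$, and follow the same four steps. There are now $2k$ indices and $N=k(2k-1)$ pairs $l<j$. We use the identity

$$\sum_{l<j}(\xi_j-\xi_l)(\eta_j-\eta_l)=2k\sum_j(\xi_j-\bar\xi)\eta_j,\qquad\bar\xi=\frac1{2k}\sum_j\xi_j. \tag{9}$$

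*Step 1: coordinates.* Let $p=(p_1,p_2,p_3,p_4)^\top$, with $p_2(t)=\sqrt5(3t^2-1)/2$ and $p_4(t)=3(35t^4-30t^2+3)/8$. These four Legendre polynomials are orthonormal and have mean zero under the uniform distribution on $[-1,1]$. Put $v=\frac12\int_{-1}^1t^5p(t)\,dt$. The even polynomials contribute zero coordinates to both $p'(0)$ and $v$, so (5) still holds.

Let $\rho(t)$ be $m(x_i+ht)$ minus its Taylor polynomial of degree four at $t=0$. Then $\rho(t)=h^5\{ct^5+o(1)\}$ uniformly on $[-1,1]$. Define

$$z_{jl}=\frac{p(t_j)-p(t_l)}2,\qquad r_{jl}=\frac{\rho(t_j)-\rho(t_l)}2,\qquad\zeta_{jl}=\frac{\epsilon_{i+j}-\epsilon_{i+l}}2,$$

and reparametrize by

$$\sum_{\nu=1}^4b_\nu d^\nu=\sum_{\nu=1}^4\frac{m^{(\nu)}(x_i)}{\nu!}d^\nu+\theta^\top\{p(d/h)-p(0)\}.$$

Then (3) equals $2\sum_{l<j}|z_{jl}^\top\theta-r_{jl}-\zeta_{jl}|$, and (6) holds for $\hat\beta_{i1}^{\rm R}$. The average $\bar p$ of the $p(t_j)$ tends to zero, so (9) and convergence of Riemann sums give

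$$\frac2N\sum_{l<j}z_{jl}z_{jl}^\top\to I,\qquad\frac2N\sum_{l<j}z_{jl}r_{jl}=h^5\{cv+o(1)\}. \tag{10}$$

Inequality (1) holds with

$$S(\theta)=\frac1{g(0)N}\sum_{l<j}z_{jl}\operatorname{sign}(z_{jl}^\top\theta-r_{jl}-\zeta_{jl}).$$

*Step 2: the center.* Each $\zeta_{jl}$ has density $g$, so

$$s(\theta)=\mathrm ES(\theta)=\frac1{g(0)N}\sum_{l<j}z_{jl}\,\phi(z_{jl}^\top\theta-r_{jl}).$$

By (10) and the continuity of $g$, this function satisfies (7). The contraction argument used only (7), so it again yields a nonrandom $\theta^*$ satisfying (8).

*Step 3: the score at a fixed point.* Define $\hat u_n$ and $\Psi_n$ as before, and put

$$W_n=\frac{\sqrt k}{g(0)N}\sum_{l<j}z_{jl}\operatorname{sign}(\zeta_{jl}).$$

For fixed $u$, the mean of $\Psi_n(u)+W_n$ tends to $u$ by (7) and (8). This vector is a sum of $N$ terms, each bounded by $C\sqrt k/N$. The term for the pair $(j,l)$ vanishes unless $|\zeta_{jl}|\le\alpha_n$, where now

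$$\alpha_n=\max_{l<j}|z_{jl}^\top(\theta^*+u/\sqrt k)-r_{jl}|\to0.$$

Terms with disjoint pairs are independent, and each pair meets at most $4k$ pairs, itself included. Bounding the remaining covariances by the Cauchy–Schwarz inequality and using $N\ge k^2$, we find that the variance is at most

$$N\cdot4k\cdot\frac{Ck}{N^2}\,P(|\zeta_1|\le\alpha_n)\to0.$$

Hence $\Psi_n(u)=u-W_n+o_p(1)$.

*Step 4: the limit.* Let $F$ be the distribution function of the errors, and put $U_j=2F(\epsilon_{i+j})-1$. The $U_j$ are iid uniform on $[-1,1]$, with variance $1/3$. Write

$$\operatorname{sign}(\zeta_{jl})=U_j-U_l+R_{jl}.$$

The conditional mean of $\operatorname{sign}(\zeta_{jl})$ is $U_j$ given $\epsilon_{i+j}$, and $-U_l$ given $\epsilon_{i+l}$. So the bounded variable $R_{jl}$ has conditional mean zero given either error. Two such variables with disjoint pairs are independent, and two that share one error are conditionally independent given it. Thus the $R_{jl}$ are uncorrelated, and their contribution to $W_n$ has mean zero and variance at most $Ck/N\to0$. By (9),

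$$W_n=\frac{\sqrt k}{g(0)(2k-1)}\sum_j\{p(t_j)-\bar p\}U_j+o_p(1).$$

The summands are independent, centered and bounded by $C/\sqrt k$, and their covariance matrices add up to $I/\{6g(0)^2\}+o(1)$. Hence $W_n\xrightarrow{d}N(0,I/\{6g(0)^2\})$, and Proposition 3 gives $\hat u_n=W_n+o_p(1)$.

Set $B_n^{\rm R}=p'(0)^\top\theta^*/h$. Its expansion follows from (5) and (8), and by (5) and (6),

$$h\sqrt k\,\{\hat\beta_{i1}^{\rm R}-m^{(1)}(x_i)-B_n^{\rm R}\}=p'(0)^\top\hat u_n\xrightarrow{d}N\!\left(0,\frac{75}{24g(0)^2}\right).\qquad■$$

## Appendix C. The Meaning of Bias and Variance

The following example is not used in the proofs. It shows why Theorem 1 has to be read as a statement about the limiting distribution.

**Proposition 4** *Let $m\equiv0$, and let the errors have the bounded continuous density $f(x)=\{2(\mathrm e+|x|)\log^2(\mathrm e+|x|)\}^{-1}$. Then $\mathrm E|\hat\beta_{i1}|=\infty$ whenever $2\le k<i\le n-k$.*

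**Proof of Proposition 4** Fix $n$, $k$ and $i$. For $T>0$ and $0<\eta<1$, consider the event that $|\epsilon_{i+j}-Td_j|\le\eta T$ for all $0<|j|\le k$. Its probability is at least $\{2\eta Tf(2T)\}^{2k}$. On this event, (2) is at most $k\eta T$ at $(b_1,b_3)=(T,0)$. By the triangle inequality, any minimizer $(\hat\beta_{i1},\hat\beta_{i3})$ then satisfies

$$\sum_{j=1}^k|(\hat\beta_{i1}-T)d_j+\hat\beta_{i3}d_j^3|\le2k\eta T.$$

Since $k\ge2$, the left side is a norm of $(\hat\beta_{i1}-T,\hat\beta_{i3})$. So for a sufficiently small $\eta$, independent of $T$, we have $\hat\beta_{i1}\ge T/2$ on the event. Therefore

$$\mathrm E|\hat\beta_{i1}|\ge\frac T2\{2\eta Tf(2T)\}^{2k}.$$

The right side is of order $T(\log T)^{-4k}$, which is unbounded as $T\to\infty$. ■
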